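# A SHORT PROOF FOR SUBSAMPLING WITH UNKNOWN RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling needs the convergence rate of the estimator to which it is applied. For rates of the form $n^{\beta_1}(\log n)^{\beta_2}$, Dong, Otsu and Taylor (2024) estimate both exponents and subsample at the estimated rate. This note gives a short, self-contained proof of their two theorems, for i.i.d. data and a limit distribution function that is continuous and strictly increasing on its support. The proof rests on one quantile expansion and one rank check. For $\beta_1>0$, we obtain both theorems in full. Their statements also admit $\beta_1=0$, where they need correction. In that case, the error bound for $\beta_2$ holds, the error for $\beta_1$ is $O_p(1/\log n)$ but not $o_p(1/\log n)$, and the subsampling distribution is consistent if and only if the subsample size satisfies $\log b_n/\log n\to0$.

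## 1. Introduction

Subsampling approximates the distribution of an estimator by recomputing it on small subsets of the data (Politis and Romano, 1994). The recomputed values must then be rescaled, which is a problem when the convergence rate is unknown. To fix ideas, let $T_n$ be a consistent estimator of $\theta\in\mathbb R$ such that

$$L_n=\tau_n(T_n-\theta)\xrightarrow{d}L,\qquad \tau_n=n^{\beta_1}(\log n)^{\beta_2}.$$

For $\beta_2=0$, Bertail, Politis and Romano (1999) estimate $\beta_1$ by regressing log subsample quantiles on the log subsample size. Dong, Otsu and Taylor (2024), henceforth DOT, add an iterated logarithm as a second regressor. Their main result has two parts: error bounds for the estimated exponents, and uniform consistency of the subsampling distribution at the estimated rate.[^1]

The proof in DOT, which is the only one we know, imports a quantile lemma from Bertail, Politis and Romano (1999) and the consistency theorem of Politis and Romano (1994). It writes out each regression slope in closed form and bounds it by the Cauchy–Schwarz inequality. Both bounds carry a factor $1/(1-\hat\rho^2)$, where $\hat\rho$ is the correlation between the regressors. Only $|\hat\rho|\le1$ is invoked, so a further step is needed to control this factor. A separate sandwich argument then treats the distribution function.

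Our proof makes two simplifications. First, after rescaling, each regression has a design matrix that converges to a matrix of full rank. This one observation replaces the slope formulas, the Cauchy–Schwarz bounds and the control of $\hat\rho$. Second, we work with quantiles throughout. Recentering shifts a quantile and an estimated rate multiplies it, so the expansion that gives the first theorem also gives the second, without a sandwich argument. We prove this expansion directly and use no result from the subsampling literature.

The ingredients are classical. The variance bound uses the block averaging of Hoeffding (1963), which also underlies the argument of Politis and Romano (1994). The passage to quantiles follows Bertail, Politis and Romano (1999). Accounting for the centering shift instead of discarding it is the idea behind the confidence intervals of Politis, Romano and Wolf (2001). Rescaling regressors is a standard device, and our last step is the usual grid proof of Pólya's theorem.

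The argument also shows that the statements in DOT are partly false when $\beta_1=0$. The condition $\tau_b/\tau_n\to0$ of Politis and Romano (1994) then no longer follows from $b/n\to0$. We prove each conclusion of DOT's two theorems in every case in which it is true, and disprove it in all remaining cases. The following examples show that these cases occur.

**1.1. Scaled maximum of an exponential sample.** Let the observations be i.i.d. exponential with mean $\theta$, and let $T_n=\max_l X_l/\log n$. For each $x$ and all large $n$,

$$P\{(\log n)(T_n-\theta)\le x\}=(1-e^{-x/\theta}/n)^n\to\exp(-e^{-x/\theta}).$$

With $b_n=\lfloor\sqrt n\rfloor$, all the assumptions of DOT hold for $(\beta_1,\beta_2)=(0,1)$. However, centering the subsample statistics at $T_n$ shifts them by $\tau_{b_n}(T_n-\theta)=L_n/2+o_p(1)$, which does not vanish.

**1.2. Other examples.** The rates that DOT list for the intercept of a binary choice model all have $\beta_1>0$. Their errors-in-variables example includes a purely logarithmic rate, to which the correction applies.

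## 2. Main result

We begin by recalling the procedure. For a subsample size $b$, let $T_{b,1},\ldots,T_{b,q}$ be the values of the statistic on the $q=\binom nb$ subsamples,[^2] and set

$$K_b(x)=\frac1q\sum_{s=1}^q\mathbb I\{T_{b,s}-T_n\le x\}.$$

For a distribution function $G$, write $G^{-1}(t)=\inf\{x:G(x)\ge t\}$. Let $K$ be the distribution function of $L$, and let $\xi_t=K^{-1}(t)$. We work under the assumptions of DOT.

**Assumption.**

- **(i):** *The observations $X_1,\ldots,X_n$ are i.i.d.*
- **(ii):** *$T_n$ is consistent for $\theta$, and $L_n\xrightarrow{d}L$ for some $\beta_1\ge0$ and $\beta_2\in\mathbb R$.*
- **(iii):** *$K$ is continuous on $\mathbb R$, and strictly increasing on $\{x:0<K(x)<1\}$.*
- **(iv):** *The subsample size used for inference satisfies $b_n\to\infty$ and $b_n=o(n)$.*

Since $T_n$ is consistent and $L$ has no atoms, $\tau_n\to\infty$. In particular, $\beta_1=0$ implies $\beta_2>0$.

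Fix $0<\gamma_1<\cdots<\gamma_I<1$ with $I\ge3$, and levels $t_1,\ldots,t_J\in(0,1)$ with $\xi_{t_j}>0$. Both requirements are implicit in DOT, whose regression has three coefficients and has intercept $\beta_0=J^{-1}\sum_j\log\xi_{t_j}$. Given subsample sizes $b_{1n},\ldots,b_{In}$, define

$$y_i=\frac1J\sum_{j=1}^J\log|K_{b_{in}}^{-1}(t_j)|,\qquad x_i=\log b_{in},\qquad z_i=\log\log b_{in},$$

and regress $y_i$ on $(1,x_i,z_i)$ by OLS. Two designs are used.

- *Design 1:* $b_{in}=\lfloor n^{\gamma_i}\rfloor$, and $\hat\beta_1$ is minus the slope on $x_i$.
- *Design 2:* $b_{in}=\lfloor\exp((\log n)^{\gamma_i})\rfloor$, and $\hat\beta_2$ is minus the slope on $z_i$.

These are the estimators of DOT whenever the sample quantiles are positive. The absolute value only extends the definition. If a sample quantile is zero, we set the estimator to zero; the proof shows that this event has vanishing probability.

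**Theorem 1.** *Under Assumptions (i)-(iii),*

$$\hat\beta_1-\beta_1=\begin{cases}o_p((\log n)^{-1})&\text{if }\beta_1>0,\\ O_p((\log n)^{-1})&\text{if }\beta_1=0,\end{cases}\qquad\quad \hat\beta_2-\beta_2=o_p((\log\log n)^{-1}).$$

The estimated rate is $\hat\tau_m=m^{\hat\beta_1}(\log m)^{\hat\beta_2}$, and the resulting estimator of $K$ is

$$K_{b_n}(x|\hat\beta)=\frac1q\sum_{s=1}^q\mathbb I\{\hat\tau_{b_n}(T_{b_n,s}-T_n)\le x\}.$$

**Theorem 2.** *Under Assumptions (i)-(iv), if $\beta_1>0$ or $\log b_n/\log n\to0$, then*

$$\sup_x|K_{b_n}(x|\hat\beta)-K(x)|\xrightarrow{p}0.\tag{1}$$

For $\beta_1>0$, these are Theorems 1 and 2 of DOT. In this case $\hat\tau_n/\tau_n\xrightarrow{p}1$ and $K_{b_n}^{-1}(t|\hat\beta)\xrightarrow{p}\xi_t$. By Slutsky's lemma, the interval $[T_n-\hat\tau_n^{-1}K_{b_n}^{-1}(t|\hat\beta),\infty)$ therefore has asymptotic coverage $t$.

For $\beta_1=0$, DOT state $o_p$ in place of $O_p$ in Theorem 1, and state (1) without the condition on $\log b_n$. The next result shows that neither strengthening holds for any estimator satisfying the assumptions. It is not used in proving the theorems.

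**Proposition 1.** *Let Assumptions (i)-(iv) hold with $\beta_1=0$.*

*(a) $\hat\beta_1-\beta_1$ is not $o_p((\log n)^{-1})$.*

*(b) If (1) holds, then $\log b_n/\log n\to0$.*

*Both statements remain true however the estimators are defined when a sample quantile is nonpositive.*

## Appendix A. Mathematical appendix

**A.1. A quantile expansion.** Write $r_b=\tau_b/\tau_n$. We take $n$ large enough that all subsample sizes lie in $[3,n]$.

**Lemma 1.** *Let Assumptions (i)-(iii) hold, and let $b\to\infty$ with $b/n\to0$. For each $t\in(0,1)$,*

$$\tau_bK_b^{-1}(t)=\xi_t-r_bL_n+o_p(1).\tag{2}$$

*Moreover, $r_b\to0$ if and only if $\beta_1>0$ or $\log b/\log n\to0$.*

*Proof.* Let $U(x)=q^{-1}\sum_s\mathbb I\{\tau_b(T_{b,s}-\theta)\le x\}$. Quantiles commute with increasing affine maps, so $\tau_bK_b^{-1}(t)=U^{-1}(t)-r_bL_n$. For (2), it therefore suffices to show $U^{-1}(t)\xrightarrow{p}\xi_t$.

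Fix $x$. Cut $k=\lfloor n/b\rfloor$ disjoint blocks of size $b$ from a uniform random permutation of $\{1,\ldots,n\}$, drawn independently of the data. Let $V$ be the average of the indicators in $U(x)$ over these $k$ subsamples. Each block is a uniform subset of size $b$, so $E[V|X_1,\ldots,X_n]=U(x)$. The blocks are disjoint, so $kV$ is binomial with parameters $k$ and $P(L_b\le x)$. Hence

$$E\,U(x)=P(L_b\le x)\to K(x),\qquad \operatorname{Var}U(x)\le\operatorname{Var}V\le\frac1{4k}\to0.$$

For $\epsilon>0$, Assumption (iii) gives $K(\xi_t-\epsilon)<t<K(\xi_t+\epsilon)$. With probability tending to one, the same inequalities hold for $U$, and they force $|U^{-1}(t)-\xi_t|\le\epsilon$. This proves (2).

If $\beta_1=0$, then $r_b=(\log b/\log n)^{\beta_2}$ with $\beta_2>0$, and the last claim is immediate. If $\beta_1>0$, put $a=\log(n/b)\to\infty$. Since $1\le\log n/\log b\le1+a$, we have $r_b\le e^{-\beta_1a}(1+a)^{|\beta_2|}\to0$. $\square$

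**A.2. Proof of Theorem 1.** Put $\ell=\log n$, $D_1=(\beta_1-\hat\beta_1)\ell$ and $D_2=(\beta_2-\hat\beta_2)\log\ell$. In either design, let

$$e_i=y_i+\beta_1x_i+\beta_2z_i=\frac1J\sum_{j=1}^J\log|\tau_{b_{in}}K_{b_{in}}^{-1}(t_j)|.$$

By linearity of OLS, in Design $d$ the error $D_d$ is the middle coefficient in the regression of $e$ on the nonrandom matrix $M_n$ whose $i$-th row is

$$\begin{aligned}
\left(1,\ x_i/\ell,\ z_i-\log\ell\right)&\to(1,\ \gamma_i,\ \log\gamma_i)&&\text{for }d=1,\\
\left(1,\ z_i/\log\ell,\ x_i/\ell^{\gamma_I}\right)&\to(1,\ \gamma_i,\ \mathbb I\{i=I\})&&\text{for }d=2.
\end{aligned}$$

Both limit matrices have rank three, because $I\ge3$ and neither third column is affine in $\gamma_i$. Indeed, the logarithm is strictly concave, and an affine function that vanishes at $\gamma_1$ and $\gamma_2$ also vanishes at $\gamma_I$. So the middle row $w_n'$ of $(M_n'M_n)^{-1}M_n'$ converges to some $w'$. Since $w_n'M_n=(0,1,0)$, we obtain

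$$D_d=w_n'e,\qquad w_n\to w,\qquad\sum_iw_i=0,\qquad\sum_iw_i\gamma_i=1.\tag{3}$$

Suppose $d=2$ or $\beta_1>0$. By Lemma 1, $r_{b_{in}}\to0$, so $\tau_{b_{in}}K_{b_{in}}^{-1}(t_j)\xrightarrow{p}\xi_{t_j}>0$. Thus every $e_i$ has the same probability limit $\beta_0$, and (3) gives

$$D_d\xrightarrow{p}\beta_0\sum_iw_i=0.$$

In the remaining case, $d=1$ and $\beta_1=0$, we have $r_{b_{in}}\to\gamma_i^{\beta_2}$. By (2), the variables $\tau_{b_{in}}K_{b_{in}}^{-1}(t_j)$ converge jointly in distribution to $\xi_{t_j}-\gamma_i^{\beta_2}L$. These limits are almost surely nonzero because $L$ has no atoms. By (3) and the continuous mapping theorem,

$$D_1\xrightarrow{d}h(L),\qquad h(v)=\frac1J\sum_{i,j}w_i\log|\xi_{t_j}-\gamma_i^{\beta_2}v|.\tag{4}$$

In particular, $D_1=O_p(1)$. $\square$

**A.3. Proof of Theorem 2.** Write $b=b_n$, $G=K_b(\cdot|\hat\beta)$ and $c_n=\hat\tau_b/\tau_b$. By (2),

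$$G^{-1}(t)=c_n\tau_bK_b^{-1}(t)=c_n\{\xi_t-r_bL_n+o_p(1)\}.\tag{5}$$

Under either hypothesis of the theorem, Lemma 1 gives $r_b\to0$, and Theorem 1 gives

$$|\log c_n|\le|D_1|\frac{\log b}{\log n}+|D_2|\xrightarrow{p}0.$$

Hence $G^{-1}(t)\xrightarrow{p}\xi_t$, and so $K(G^{-1}(t))\xrightarrow{p}t$, for every $t\in(0,1)$.

Fix an integer $m\ge2$. Put $g_j=G^{-1}(j/m)$ for $0<j<m$, with $g_0=-\infty$ and $g_m=\infty$. If $g_j\le x<g_{j+1}$, then $G(x)\in[j/m,(j+1)/m]$ and $K(x)\in[K(g_j),K(g_{j+1})]$. Therefore

$$\sup_x|G(x)-K(x)|\le\frac1m+\max_{0<j<m}\left|K(g_j)-\frac jm\right|=\frac1m+o_p(1).$$

As $m$ is arbitrary, (1) follows. $\square$

**A.4. Proof of Proposition 1.** (a) Away from finitely many points, the function $h$ in (4) has the rational derivative

$$h'(v)=\frac1J\sum_{i,j}\frac{w_i}{v-\xi_{t_j}\gamma_i^{-\beta_2}}.$$

By (3), $w\ne0$. Let $i_0$ be the smallest index with $w_{i_0}\ne0$. The pole at $\gamma_{i_0}^{-\beta_2}\max_j\xi_{t_j}$ receives nonzero contributions only from terms with $i=i_0$, so it does not cancel. Thus $h'$ has finitely many zeros, and by Rolle's theorem so does $h$. It follows that $h(L)\ne0$ almost surely.

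Let $A_n$ be the event that all sample quantiles in Design 1 are positive. The event $\{L<\min_j\xi_{t_j}\}$ has probability $\min_jt_j>0$, and on it all the limits $\xi_{t_j}-\gamma_i^{\beta_2}L$ are positive. The convergence in (4) is joint with that of the rescaled quantiles, so the portmanteau theorem gives

$$\liminf_n P(A_n\cap\{|D_1|>\epsilon\})\ge P\left(L<\min_j\xi_{t_j},\ |h(L)|>\epsilon\right)>0$$

for small $\epsilon>0$. This proves (a), whatever value $\hat\beta_1$ takes outside $A_n$.

(b) Equation (5) holds for any estimate $\hat\beta$. If (1) holds, then $G^{-1}(t)\xrightarrow{p}\xi_t$ for every $t\in(0,1)$, by the argument used for $U^{-1}(t)$ in Lemma 1. Subtracting (5) at two levels $t<t'$ gives

$$c_n\{\xi_{t'}-\xi_t+o_p(1)\}\xrightarrow{p}\xi_{t'}-\xi_t>0,$$

so $c_n\xrightarrow{p}1$. Then (5) yields $r_{b_n}L_n\xrightarrow{p}0$. Since $L_n\xrightarrow{d}L$ and $P(L=0)=0$, this forces $r_{b_n}\to0$. By Lemma 1, $\log b_n/\log n\to0$. $\square$

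[^1]: Theorem numbers and comments on statements and proofs refer to the working paper version of DOT. We have not compared it with the text of the journal version.

[^2]: One may instead draw $q=q_n\to\infty$ subsamples independently and uniformly. Given the data, the quantity $U(x)$ in the proof of Lemma 1 is then unbiased for its complete version and has variance at most $1/(4q)$. The rest of the argument is unchanged.
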